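\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Bounds on the Length of the Carrier Sensing Phase for Link
Scheduling with Physical Interference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long the senders of a wireless network must sense the
channel before they can schedule a constant fraction of the largest
feasible set of links. The links lie in the plane and use uniform
power, with path-loss exponent $\alpha>2$ and SINR threshold
$\beta>1$. A sender knows the length of its link, a bound $n$ on the
number of links and a bound $\Delta$ on the ratio of noise-adjusted
lengths. In each synchronous mini-slot it either emits a signal or
compares the total received power with a threshold of its choice. We
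show that $O(\min\{\log\log n\cdot\log\log\Delta,\ \log n\})$
mini-slots and one RTS-CTS exchange give a constant approximation
ratio in expectation. The best earlier bound known to us with the same
radios is $O(\log\Delta\log^3 n)$, for a guarantee that holds with
high probability. For anonymous senders that use only private coins
and sensing outcomes, our bound is optimal when $\Delta$ is constant.
We also prove that such senders need
$\Omega((\log n/\log\log n)^{1/4})$ mini-slots when $\Delta$ is
sufficiently large, so a doubly logarithmic phase cannot serve all
length diversities.
\end{abstract}

\section{Introduction}\label{sec:intro}
A slotted wireless network must decide in every slot which links
transmit. In the physical interference model \cite{gupta}, a
transmission succeeds when its signal to interference and noise ratio
(SINR) reaches a threshold, so its success depends on all the other
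active links together. Carrier sensing is a cheap way to make the
decision without a coordinator, because no message has to be decoded.

Fan, Zhang and Ren \cite{fan} divide each slot into a carrier sensing
phase, an RTS-CTS phase and a data phase. In the first phase the
senders emit a \emph{SENSING} signal at random times, and those that
have heard nothing earlier proceed. All senders use one sensing range,
and the stated approximation ratio is $O(\Delta^\alpha)$, where
$\Delta$ is the ratio of the longest to the shortest link and $\alpha$
is the path-loss exponent. The duration of the sensing phase does not
enter their analysis. It is, however, an overhead that is paid in
every slot. This leads to our question: \emph{how short can the
sensing phase be if the approximation ratio is to be constant, and
does the answer depend on the length diversity?}

When all nodes hear each other, the task is to isolate one sender, and
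$\Theta(\log\log n)$ steps are necessary and sufficient
\cite{willard,newport}. With spatial reuse there are two further
difficulties. First, sensed power is cumulative, so a distant crowd of
senders sounds like a single close neighbor. Second, a good schedule
may need a few short links that are hidden among many longer ones.
Thinning the senders at random removes these short links, while
treating the length classes one by one takes $\log\Delta$ stages.

In this paper, we show that a doubly logarithmic phase still suffices.
We consider unit-rate links in the plane with uniform power,
$\alpha>2$ and SINR threshold $\beta>1$. Each sender knows its own
link length and the bounds $n$ and $\Delta$, and can tune its sensing
range. Our algorithm uses
\[
O(\min\{\log\log n\cdot\log\log\Delta,\ \log n\})
\]
mini-slots, each of which gives a listening sender one bit. The output
is always feasible, and its expected size is a constant fraction of
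the optimum. The main tool is a procedure of $O(\log\log n)$
mini-slots that tells a link whether a given set has a member close to
it. Once much longer links have been separated from it, the link never
misses a close member, and distant crowds mislead only a small part of
a near-optimal schedule. We use this procedure to run a binary search
over link lengths in all parts of the network at once.

We then give lower bounds for anonymous senders that use only private
coins and sensing outcomes. The single-hop argument shows that the
algorithm is optimal for constant $\Delta$. A new construction shows
that $\Omega((\log n/\log\log n)^{1/4})$ mini-slots are needed when
$\Delta$ is large enough. Thus the length diversity can be removed
from the approximation ratio, but it does affect the sensing time.

Section \ref{sec:related} reviews earlier work and Section
\ref{sec:model} gives the model. Section \ref{sec:structure}
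formulates the problem and collects the properties of feasible sets
that we need. The algorithm is described and analyzed in Section
\ref{sec:alg}. Section \ref{sec:lower} proves the lower bounds, and
Section \ref{sec:concl} concludes.

\section{Related work}\label{sec:related}
Centralized constant-factor algorithms for the largest feasible set
under uniform power are given in \cite{ghw,hm-oblivious}. Dinitz
\cite{dinitz} studies the distributed problem by no-regret learning,
and \'Asgeirsson and Mitra \cite{am} prove that this approach gives a
constant ratio. The convergence bounds in these works are polynomial
in $n$; see the discussion in \cite{hm-dist}.

The closest work is that of Pei and Vullikanti \cite{pv}. They also
use tunable carrier sensing, known link lengths, and common estimates
of $n$ and of the extreme lengths. They obtain a constant ratio in
$O(\log\Delta\log^3 n)$ steps with fixed power and half-duplex radios,
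and in $O(\log\Delta\log n)$ steps with adaptive power and full-duplex
radios. We use the weaker radios and reduce the dependence on both
parameters exponentially. Their guarantee holds with high probability,
whereas ours concerns expected throughput. This difference is
unavoidable with $o(\log n)$ mini-slots (Section \ref{sec:equal}).

Logarithmic time is known for several related tasks. Scheideler et al.
\cite{srs} construct dominating sets by tunable sensing.
Halld\'orsson et al. \cite{htwy} balance contention for a common
communication radius by doubling and halving transmission
probabilities. Fineman et al. \cite{fgkn} use fading to speed up the
isolation of a single sender. On a single-hop channel with collision
detection, Willard \cite{willard} obtains expected time
$O(\log\log n)$, and Newport \cite{newport} extends the matching lower
bound to all algorithms.

We borrow several ideas. Lemma \ref{lem:sparse} is a form of a lemma
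of \cite{am}; see also \cite{hm-dist}. The last stage of our algorithm
combines the update rule of \cite{htwy} with an averaging argument in
the spirit of \cite{am}. Repeated polynomial reduction of density by
sampling is used by Gfeller and Vicari \cite{gv} in a message-passing
model. Elimination by successive bits of a label is the basis of the
ruling sets of \cite{aglp}. The use of Ramsey's theorem to make labels
uninformative is familiar from \cite{ns}. Our contributions are the
thinning pass for cumulative one-bit sensing, the parallel search over
lengths built on it, and the lower bound for large diversity.

\section{Network and interference models}\label{sec:model}
Let $L$ be a nonempty set of at most $n$ links in the plane. Link $i$
has sender $s_i$ and receiver $r_i$, and all these points are
distinct. We write $d_{ij}=d(s_i,s_j)$, and distances between links
always mean distances between their senders. Every transmission uses
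power $P$, which is received at distance $d$ as $Pd^{-\alpha}$. The
noise is $N\ge0$ and the SINR threshold is $\beta$. We assume
$\alpha>2$ and $\beta>1$. All constants depend only on $\alpha$ and
$\beta$, and logarithms are binary.

The \emph{noise-adjusted length} $\lambda_i$, or simply the length, is
defined by
\[
\lambda_i^{-\alpha}=d(s_i,r_i)^{-\alpha}-\beta N/P,
\]
where the right side is assumed positive. We have
$\lambda_i\ge d(s_i,r_i)$, with equality when $N=0$. The two agree up
to a constant factor if the links have a fixed margin over the noise,
as in \cite{pv}. When a set $X$ transmits, link $i\in X$ succeeds if
and only if
\begin{equation}\label{eq:sinr}
\sum_{j\in X\setminus\{i\}}
\Big(\frac{\lambda_i}{d(s_j,r_i)}\Big)^{\alpha}\le\frac1\beta .
\end{equation}
The set is \emph{feasible} if all its links succeed. We normalize so
that $1\le\lambda_i\le\Delta$. Since $n$ and $\Delta$ are upper
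bounds, we may assume that both are at least $16$.

The sensing phase consists of $T$ synchronous mini-slots. In each of
them a sender either sends the SENSING signal or listens with a range
$R>0$ of its choice. If $X$ is the set of sending links, put
\[
I_X(z)=\sum_{j\in X}d(s_j,z)^{-\alpha}.
\]
A listening link $i$ senses \emph{busy} if $I_X(s_i)\ge R^{-\alpha}$
and \emph{idle} otherwise. That is, it compares the received power
with $N+PR^{-\alpha}$. A sending link learns nothing.

After this phase, each sender decides whether to send an RTS. The RTS
packets are sent together. Then every receiver that has decoded its
RTS sends a CTS, again simultaneously and subject to the SINR
condition. Let $S$ be the set of links whose senders decode their CTS.
These links transmit data. Each of them has satisfied (\ref{eq:sinr})
against a superset of $S$, so $S$ is always feasible.

\section{The scheduling problem}\label{sec:structure}
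\subsection{Problem formulation}
A \emph{sensing protocol} is a rule, common to all senders, that
chooses each action from $n$, $\Delta$, the sender's own length, its
private random tape and its earlier sensing outcomes. The tapes are
independent and identically distributed. Let $\OPT\ge1$ be the size of
a largest feasible subset of $L$. The \emph{approximation ratio} of a
protocol is the supremum of $\OPT/\E|S|$ over all instances with the
given $n$ and $\Delta$. We look for the least $T$ that permits a
constant ratio.

\subsection{Properties of feasible sets}
The \emph{class} of link $i$ is $k_i=\lceil\log\lambda_i\rceil$, and
$\ell_i=2^{k_i}$ is its rounded length. Define
\[
a_i(z)=\Big(\frac{\ell_i}{\max\{\ell_i,d(z,s_i)\}}\Big)^{\alpha},
\qquad a_i(X)=\sum_{j\in X}a_i(s_j).
\]
A set $O$ of links is \emph{$C$-sparse} if $\sum_{o\in O}a_o(z)\le C$
for every point $z$. In that case, for every $X\subseteq L$,
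\begin{equation}\label{eq:count}
\sum_{o\in O}a_o(X)\le C|X|.
\end{equation}

\begin{lemma}[Sparse subsets]\label{lem:sparse}
There is a constant $C_1$ such that every feasible set $F$ has a
$C_1$-sparse subset of size at least $|F|/2$.
\end{lemma}
\begin{IEEEproof}
For distinct $i,j\in F$, (\ref{eq:sinr}) gives
$d(s_j,r_i)\ge\beta^{1/\alpha}\lambda_i$, and hence
$d_{ij}\ge(1-\beta^{-1/\alpha})d(s_j,r_i)$. As $\ell_i<2\lambda_i$,
\[
\sum_{j\in F\setminus\{i\}}(\ell_i/d_{ij})^\alpha
\le c:=2^\alpha(\beta^{1/\alpha}-1)^{-\alpha}.
\]
Summing over $i$ shows that at least half of the links $j\in F$
satisfy $\sum_{i\in F\setminus\{j\}}(\ell_i/d_{ij})^\alpha\le2c$. Let
$F^*$ consist of these links. Given $z$, let $j\in F^*$ be nearest to
$z$. Then $d_{ij}\le2d(s_i,z)$ for every $i\in F^*$, so
$\sum_{i\in F^*}a_i(z)\le1+2^{\alpha+1}c=:C_1$.
\end{IEEEproof}

\begin{lemma}[Replacing links]\label{lem:move}
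Let $O$ be $C$-sparse, and let $f:O\to L$ satisfy
$\ell_{f(o)}\le\ell_o$ and $d(s_{f(o)},s_o)\le2\ell_o$. Then $f(O)$ is
$3^\alpha C$-sparse and $|f(O)|\ge|O|/(3^\alpha C)$.
\end{lemma}
\begin{IEEEproof}
By the triangle inequality,
\[
\max\{\ell_o,d(z,s_o)\}\le3\max\{\ell_o,d(z,s_{f(o)})\}.
\]
Thus $a_{f(o)}(z)\le3^\alpha a_o(z)$ and
$\sum_{o\in O}a_{f(o)}(z)\le3^\alpha C$. Taking $z=s_j$ shows that
each link $j$ has at most $3^\alpha C$ preimages.
\end{IEEEproof}

\begin{lemma}[Reference set]\label{lem:ref}
Let $C_2=3^\alpha C_1$. There is a $C_2$-sparse set $O\subseteq L$
with $|O|\ge\OPT/(2C_2)$ such that
\begin{equation}\label{eq:min}
d_{oj}>\ell_o\quad\text{for all }o\in O,\ j\in L
\text{ with }k_j<k_o .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:sparse} to an optimal set. Starting from each of
the resulting links, repeatedly move from the current link $i$ to a
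link of lower class within distance $\ell_i$, until there is none. The
rounded length at least halves at each move, so the total displacement
is at most twice the initial rounded length. Lemma \ref{lem:move}
applies to the endpoints of these walks.
\end{IEEEproof}

We fix this set $O$. It is used only in the analysis. The next lemma
is the usual summation of interference over rings, as in \cite{fan}.

\begin{lemma}[Occupied cells]\label{lem:cells}
There is a constant $C_3$ such that, for $\sigma>0$ and $0<\rho\le1$,
the senders of links with $\ell_i\le\sigma$ occupy at most
$C_3\rho^{-2}\OPT$ cells of a square grid of side $\rho\sigma/2$.
\end{lemma}
\begin{IEEEproof}
First take a grid of side $\sigma$, and color its cells by their
coordinates modulo an integer $g\ge4$. Choose one such link from each
occupied cell of one color. Around a given cell there are $8u$ cells
of its color at coordinate distance $gu$ in the maximum norm. Their
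senders are at least $(gu-2)\sigma\ge gu\sigma/2$ from the receiver of
the link chosen in the given cell. The left side of (\ref{eq:sinr}) is
therefore at most $\sum_{u\ge1}8u(2/(gu))^\alpha$. Since $\alpha>2$,
this is at most $1/\beta$ for a large constant $g$. Hence at most
$g^2\OPT$ cells are occupied. Each meets at most
$(2/\rho+2)^2\le16\rho^{-2}$ cells of the finer grid.
\end{IEEEproof}

\section{The distributed algorithm}\label{sec:alg}
The algorithm first reduces $L$ to a set of
$(\log\Delta)^{O(1)}\OPT$ candidates in expectation, while keeping
substitutes for most links of $O$. It then resolves the remaining
contention by a short backoff. We begin with the sensing ranges for
these two tasks.

\subsection{Carrier sensing ranges}
\subsubsection{A range that protects the handshake}
Let $\Gamma=2\beta^{1/\alpha}$. A link $i\in X$ is \emph{clear in $X$}
if $I_{X\setminus\{i\}}(s_i)<(\Gamma\ell_i)^{-\alpha}$.

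\begin{lemma}[Handshake]\label{lem:clear}
If the links of $X$ send RTS, then every link that is clear in $X$
belongs to $S$. In particular, the clear links of any set form a
feasible set.
\end{lemma}
\begin{IEEEproof}
Let $i$ be clear. Every other $j\in X$ has $d_{ij}>2\lambda_i$, so
$d(s_j,r_i)\ge d_{ij}/2$. The left side of (\ref{eq:sinr}) is at most
$2^\alpha\Gamma^{-\alpha}=1/\beta$, and the RTS of $i$ is decoded. If
another receiver $r_j$ sends a CTS, then (\ref{eq:sinr}) for $j$ gives
$d(s_i,r_j)\ge\lambda_j\ge d(s_j,r_j)$. Hence
$d(s_i,r_j)\ge d_{ij}/2$, and the same bound shows that $s_i$ decodes
its CTS.
\end{IEEEproof}

For $i\notin Y$ we also have
\begin{equation}\label{eq:busy}
I_Y(s_i)\ge(\Gamma\ell_i)^{-\alpha}\ \Longrightarrow\
a_i(Y)\ge\Gamma^{-\alpha}.
\end{equation}
Indeed, either a member of $Y$ is within $\ell_i$ of $i$ and
$a_i(Y)\ge1$, or $a_i(Y)=\ell_i^\alpha I_Y(s_i)$.

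\subsubsection{Growing ranges and the thinning pass}
Let $K$ be the least power of two greater than
$\lceil\log\Delta\rceil$, so all classes lie in $\{0,\dots,K-1\}$. Put
\[
\theta=\frac{\alpha-2}{5},\qquad
\gamma=1-\frac{\theta}{2\alpha},\qquad
\Lambda=(C_0K)^{1/\theta},
\]
where $C_0$ is a sufficiently large constant, and put
$\varepsilon=1/(2\Lambda^2)$. Let $m\ge0$ be the least integer with
$\Lambda^{\alpha\gamma^{-m}}\ge n$, and let
$x_t=\Lambda^{\gamma^{t-m}}$ for $0\le t\le m$. Then
$x_0^\alpha\ge n$, $x_{t+1}=x_t^\gamma$ and $x_m=\Lambda$. Since
$\gamma^{-u}\ge1+u(1-\gamma)$, for large $C_0$ we have
\begin{equation}\label{eq:sum}
\sum_{t<m}x_t^{-\theta}
\le\Lambda^{-\theta}\sum_{u\ge1}\Lambda^{-\theta(1-\gamma)u}
\le\Lambda^{-\theta}\le\frac12 .
\end{equation}

A \emph{pass} involves a set $Q_0$ of \emph{speakers} and a disjoint
set of \emph{observers}. Each speaker $j$ has a \emph{scale}
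$\sigma_j\ge\ell_j$, and the scales take at most $K$ values. All other
links are silent. The pass has $m+1$ mini-slots.
\begin{itemize}
\item In mini-slot $t=0,\dots,m-1$, each $j\in Q_t$ sends with
probability $x_t^{-\theta}$ and otherwise listens with range
$\sigma_jx_t^{-1-\theta}$. Removing from $Q_t$ the links that sense
busy gives $Q_{t+1}$. Each observer $i$ listens with range
$\ell_i/x_t$.
\item In mini-slot $m$, all links of $Q_m$ send, and each observer $i$
listens with range $\ell_i/\Lambda^2=2\varepsilon\ell_i$.
\end{itemize}
Let $X_t$ be the sending set in mini-slot $t$. Note that
$X_t\subseteq Q_{t+1}$ for $t<m$. An observer is \emph{alerted} if it
senses busy at least once. A link $o\in O$, whether or not it takes
part, is \emph{overloaded} in the pass if
$a_o(X_t)\ge(x_t/2)^\alpha$ for some $t<m$, or if
$a_o(X_m)\ge\Lambda^{2\alpha}$.

The pass works because of the gap between $\alpha$ and the dimension.
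Shortening a range by a factor $x$ lets a link ignore $x^\alpha$ times
as many distant senders, but increases the number of cells of that
size only by $x^2$.

\begin{lemma}[Thinning]\label{lem:thin}
For any choice of speakers, $\E|Q_t|\le x_t^\alpha\OPT$ for all $t$.
The expected number of overloaded links is at most
$(2^\alpha+1)C_2\Lambda^{-\theta}\OPT$.
\end{lemma}
\begin{IEEEproof}
The first bound holds for $t=0$. Assume it for some $t<m$, and write
$x=x_t$ and $p=x^{-\theta}$. Divide the members of $Q_t$ of scale
$\sigma$ among cells of side $\sigma x^{-1-\theta}/2$. A listening
speaker survives only if no speaker of its scale in its cell sends. A
cell with $u$ such speakers thus has at most $u(1-p)^u\le1/p$
surviving listeners in expectation. By Lemma \ref{lem:cells},
\[
\E|Q_{t+1}|\le\big(x^{\alpha-\theta}+C_3Kx^{2+3\theta}\big)\OPT .
\]
Here $2+3\theta=\alpha-2\theta$ and $x^\theta\ge C_0K$. For
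$C_0\ge\max\{C_3,4\}$ the bracket is at most
$2x^{\alpha-\theta}\le x^{\alpha-\theta/2}=x_{t+1}^\alpha$.

It follows that $\E|X_t|\le x_t^{\alpha-\theta}\OPT$ for $t<m$ and
$\E|X_m|\le\Lambda^\alpha\OPT$. By (\ref{eq:count}), the expected
number of overloaded links is at most
\[
C_2\Big(2^\alpha\sum_{t<m}x_t^{-\theta}+\Lambda^{-\alpha}\Big)\OPT .
\]
Now apply (\ref{eq:sum}) and $\theta<\alpha$.
\end{IEEEproof}

A speaker close to an observer may be removed before the last
mini-slot. The next lemma shows that it is then either replaced by a
speaker almost as close, or removed by a signal that the observer also
hears. The statement holds for every outcome of the coins.

\begin{lemma}[Detection]\label{lem:detect}
Suppose that some speaker is within $\varepsilon\ell_i$ of observer
$i$, and that every speaker within $2\varepsilon\ell_i$ of $i$ has
scale at most $\ell_i$. Then $i$ is alerted.
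\end{lemma}
\begin{IEEEproof}
Assume that $i$ senses idle in mini-slots $0,\dots,m-1$. Let
$\delta_t$ be its distance to $Q_t$. We prove by induction that
\begin{equation}\label{eq:drift}
\delta_t\le\delta_0\prod_{u<t}(1-x_u^{-\theta})^{-1}.
\end{equation}
By (\ref{eq:sum}), the right side is at most
$2\delta_0\le2\varepsilon\ell_i$.

Let $j\in Q_t$ be nearest to $i$ and write $x=x_t$. If $j\in Q_{t+1}$,
the induction step is immediate. Otherwise $j$ sensed busy. As
$\sigma_j\le\ell_i$, this gives
$I_{X_t}(s_j)\ge(x^{1+\theta}/\ell_i)^\alpha$. Let $e>0$ be the
distance from $j$ to $X_t$. Every $u\in X_t$ satisfies
$d_{iu}\le(1+\delta_t/e)d_{ju}$. Since $i$ sensed idle,
\[
(x/\ell_i)^\alpha>I_{X_t}(s_i)
\ge(1+\delta_t/e)^{-\alpha}(x^{1+\theta}/\ell_i)^\alpha .
\]
Hence $e<\delta_t/(x^\theta-1)$. As $X_t\subseteq Q_{t+1}$, we obtain
$\delta_{t+1}\le\delta_t+e\le\delta_t/(1-x^{-\theta})$, which proves
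(\ref{eq:drift}). Therefore $\delta_m\le2\varepsilon\ell_i$, and $i$
senses busy in mini-slot $m$.
\end{IEEEproof}

\subsection{Algorithm description}
Let $W$ be the least power of two with $\varepsilon2^W\ge1$. The
\emph{$w$-block} of link $i$ is the integer $\lfloor k_i/w\rfloor$.
The sensing phase has three stages. The first two produce a set $A$ of
candidates, and we put $D=W\Lambda^\alpha$. If $\Lambda^\alpha\ge n$,
these two stages are skipped, and we put $A=L$ and $D=n$ instead.

\subsubsection{Separation stage}
Initially all links are active. For $w=K/2,K/4,\dots,W$ we run two
passes; there are none if $K\le W$. The first pass involves the active
links with even $2w$-block, and the second those with odd $2w$-block.
Consider a participant with $2w$-block $q$. If its $w$-block is $2q$,
it is a speaker with scale $2^{(2q+1)w}$. If its $w$-block is $2q+1$,
it is an observer. Alerted observers become inactive. All speakers
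remain active, including those removed during the pass.

\subsubsection{Selection stage}
For each $c=0,\dots,W-1$ we run one pass without observers. Its
speakers are the active links $j$ with $k_j\equiv c\pmod W$, and their
scales are $\sigma_j=\ell_j$. The set $A$ is the union of the final
sets $Q_m$ of these passes.

\subsubsection{Backoff stage}
Let $h=\lceil\log(C_5D)\rceil$, where $C_5\ge2$ is a constant chosen
below. Each $i\in A$ starts with $p_i=2^{-h}$. In each of $2h$
mini-slots it sends with probability $p_i$, in which case $p_i$ is
unchanged. Otherwise it listens with range $\Gamma\ell_i$. It then
replaces $p_i$ by $p_i/2$ if it senses busy, and by
$\min\{2p_i,1/2\}$ if it senses idle.

\subsubsection{RTS-CTS phase}
Let $f_i$ be the fraction of backoff mini-slots in which $i\in A$ has
sent. Link $i$ sends an RTS with probability $\kappa f_i$, where
$\kappa=1/(40\Gamma^\alpha C_1)$.

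The timetable depends only on $n$, $\Delta$ and the model constants,
so every sender can follow it from its own information.

\subsection{Performance analysis}
\begin{theorem}[Reduction to few candidates]\label{thm:reduce}
There are constants $C_4$ and $c_1>0$ such that $\E|A|\le D\cdot\OPT$
and $A$ contains a $C_4$-sparse set $O'$, determined before the
backoff stage, with $\E|O'|\ge c_1\OPT$.
\end{theorem}
\begin{IEEEproof}
If the first two stages are skipped, take $O'=O$. Otherwise the bound
on $\E|A|$ follows from Lemma \ref{lem:thin}, and we construct $O'$ in
four steps.

\emph{Step 1: separation.} Call the active set \emph{$w$-separated} if
$d_{ij}>\varepsilon\ell_i$ whenever $i$ and $j$ are active and $i$ has
the higher $w$-block. This holds trivially for $w\ge K$. Suppose that
the active set is $2w$-separated before the two passes for $w$, and
let $i$ be an observer with $2w$-block $q$. A speaker $u$ of the same
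pass with $k_u>k_i$ has $2w$-block at least $q+2$. Thus
$k_u\ge k_i+W$ and
\begin{equation}\label{eq:far}
d_{iu}>\varepsilon\ell_u\ge\varepsilon2^W\ell_i\ge\ell_i .
\end{equation}
All other speakers have lower class than $i$, and their scales are at
most $2^{(2q+1)w}\le\ell_i$. By Lemma \ref{lem:detect}, $i$ is alerted
if an active link with $w$-block $2q$ lies within $\varepsilon\ell_i$
of it. So the active set is $w$-separated after the two passes. By
induction it is $W$-separated when the selection stage starts. It
follows that (\ref{eq:far}) also holds for any two speakers $i,u$ of
one selection pass with $k_u>k_i$.

\emph{Step 2: survival.} Let $o\in O$ be a link that is not overloaded
in any pass. Suppose that $o$ is an observer in some pass. Speakers of
lower class are farther than $\ell_o$ from $o$ by (\ref{eq:min}), and
so are speakers of higher class by (\ref{eq:far}). No speaker has the
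class of $o$. Hence $\ell_o^\alpha I_{X_t}(s_o)=a_o(X_t)$. This is
less than $x_t^\alpha$ for $t<m$ and less than $\Lambda^{2\alpha}$ for
$t=m$. So $o$ is not alerted, and it reaches the selection stage.

\emph{Step 3: a substitute.} In the selection pass of $o$, we find
links $j_t\in Q_t$ of class $k_o$ with
\[
d(s_{j_t},s_o)\le\ell_o\sum_{u<t}x_u^{-\theta}\le\ell_o/2 .
\]
Start with $j_0=o$, and keep $j_{t+1}=j_t$ if this link survives
mini-slot $t$. Otherwise write $j=j_t$ and $x=x_t$. Since $j$ sensed
busy, $\ell_o^\alpha I_{X_t}(s_j)\ge x^{(1+\theta)\alpha}$. If every
$u\in X_t$ had $d_{ju}>x^{-\theta}\ell_o$, we would have
\[
\max\{\ell_o,d_{ou}\}\le\ell_o+d_{ju}\le2x^\theta d_{ju}
\]
for all of them. Then
$a_o(X_t)\ge(2x^\theta)^{-\alpha}x^{(1+\theta)\alpha}=(x/2)^\alpha$,
and $o$ would be overloaded. So some $u\in X_t\subseteq Q_{t+1}$ has
$d_{ju}\le x^{-\theta}\ell_o$. This link is within $\ell_o$ of $o$. By
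(\ref{eq:min}) and (\ref{eq:far}) its class is $k_o$, and we set
$j_{t+1}=u$. In the end $j_m\in A$.

\emph{Step 4: counting.} There are at most $2\log K+W$ passes. This is
$O(\log(C_0K))$, with an implied constant independent of $C_0$. Apply
Lemma \ref{lem:thin} to each pass, conditionally on the earlier ones.
The expected number of links that are ever overloaded is
\[
O\Big(\frac{\log(C_0K)}{C_0K}\Big)\OPT ,
\]
which is at most $|O|/2$ for large $C_0$, by Lemma \ref{lem:ref}. Map
each remaining link of $O$ to its substitute $j_m$, and let $O'$ be
the image. Lemma \ref{lem:move} gives the claim with
$C_4=3^\alpha C_2$ and $c_1=1/(4C_2C_4)$.
\end{IEEEproof}

\begin{theorem}[Approximation ratio and sensing time]\label{thm:main}
In the model of Section \ref{sec:model}, the algorithm uses
\[
T=O(\min\{\log\log n\cdot\log\log\Delta,\ \log n\})
\]
mini-slots. Its output $S$ is always feasible, and
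$\E|S|\ge c\cdot\OPT$ for a constant $c=c(\alpha,\beta)>0$.
\end{theorem}
\begin{IEEEproof}
Let $Y_t$ be the sending set in backoff mini-slot $t$, and let $G_t$
be the set of links that are clear in $Y_t$. Put
\[
M=\frac1{2h}\sum_t\E|Y_t|,\qquad G=\frac1{2h}\sum_t\E|G_t| .
\]

We first show that $M=\Omega(\OPT)$. For $o\in O'$, let $n_1$ count
the mini-slots in which $o$ sends, $n_2$ those in which it senses
busy, $n_3$ those in which it senses idle with $p_o<1/2$, and $n_4$
those in which it senses idle with $p_o=1/2$. These numbers add up to
$2h$. The probability $p_o$ is a power of two that starts at $2^{-h}$,
is doubled $n_3$ times and is halved $n_2$ times. Thus
$n_3\le h+n_2$, and
\[
h\le n_1+n_4+2n_2 .
\]
When $p_o=1/2$, sending and listening are equally likely. So
$\E n_4\le\E n_1$, conditionally on the first two stages. By
(\ref{eq:count}) and (\ref{eq:busy}), at most
$\Gamma^\alpha C_4|Y_t|$ links of $O'$ sense busy in mini-slot $t$.
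Summing over $O'$ gives
\[
h\,\E|O'|\le(2+2\Gamma^\alpha C_4)\,2hM .
\]
Hence $M\ge c_2\OPT$, where $c_2=c_1/(4+4\Gamma^\alpha C_4)$. We
choose $C_5=4/c_2$.

Next we show that $G\ge M/10$. Fix a link $i\in A$ and a mini-slot
$t$. Condition on the past and on the current choices of the other
links. Let $p$ be the current value of $p_i$, and let $\xi$ be the
indicator of
$I_{Y_t\setminus\{i\}}(s_i)<(\Gamma\ell_i)^{-\alpha}$. Since $i$
listens with probability between $1/2$ and $1$, the expected change of
$p_i$ is at most $p\xi-p(1-\xi)/4$. Here $p\xi$ is the probability
that $i\in G_t$, and $p(1-\xi)$ is the probability that
$i\in Y_t\setminus G_t$. The total change of $p_i$ over the stage is
at least $-2^{-h}$. Summing over $i$ and $t$, we get
\[
-2^{-h}\E|A|\le2h\Big(G-\frac{M-G}4\Big).
\]
By Theorem \ref{thm:reduce}, $M-5G\le2\OPT/C_5\le M/2$, as required.

Now condition on the whole sensing phase. Each $G_t$ is feasible by
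Lemma \ref{lem:clear}, so it has a $C_1$-sparse subset $G_t^*$ of at
least half its size. Let $y_i$ be the fraction of backoff mini-slots
with $i\in G_t^*$. Then $y_i\le f_i$, and $\sum_iy_ia_i(z)\le C_1$ for
every $z$. The RTS decisions are independent. By (\ref{eq:busy}) and
Markov's inequality, link $i$ sends an RTS and is clear with
probability at least
\[
\kappa y_i\Big(1-\kappa\Gamma^\alpha\sum_jf_ja_i(s_j)\Big).
\]
The sum of these bounds over $i$ is at least
$\kappa\sum_iy_i-\kappa^2\Gamma^\alpha C_1\sum_jf_j$. Taking
expectations and using Lemma \ref{lem:clear},
\[
\E|S|\ge\frac{\kappa G}2-\frac{\kappa M}{40}
\ge\frac{\kappa M}{40}\ge\frac{\kappa c_2}{40}\OPT .
\]

It remains to count the mini-slots. We have
$\log\Lambda=\Theta(\log\log\Delta)$. If $\Lambda^\alpha\ge n$, then
$T=2h=O(\log n)$, which is also $O(\log\Lambda)$. Otherwise there are
$O(\log\Lambda)$ passes and $h=O(\log\Lambda)$. By the definition of
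$m$,
\[
T=O\Big(\log\Lambda\cdot
\log\Big(2+\frac{\log n}{\log\Lambda}\Big)\Big).
\]
As $\Lambda<n$, this is both $O(\log\log\Delta\cdot\log\log n)$ and
$O(\log n)$.
\end{IEEEproof}

The formulation in \cite{fan} also asks that every link be served once
in a frame. For unit rates and long enough frames this can be added in
the standard way. Suppose that $L$ is a union of $\chi$ feasible sets.
Let all links compete in odd slots, and only the unserved links in
even slots. By Theorem \ref{thm:main}, each even slot multiplies the
expected number of unserved links by at most $1-c/\chi$. A frame of at
least $C\chi\log n$ slots, for a suitable constant $C$, therefore
serves every link with probability at least $1-1/n$. The odd slots
keep the expected throughput within a constant factor of the optimum.

\section{Lower bounds}\label{sec:lower}
The bounds in this section apply to all sensing protocols as defined
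in Section \ref{sec:structure}. The instances lie on a line and have
$N=0$. Once its length and tape are fixed, a sender follows a decision
tree of depth $T$. Each internal node either sends or listens with a
given range, and there are fewer than $2^T$ internal nodes. The leaves
specify the RTS decision.

\subsection{Links of equal length}\label{sec:equal}
The first bound is the single-hop argument of \cite{willard,newport}.
We include it to check that tunable ranges do not affect it.

\begin{theorem}[Equal lengths]\label{thm:equal}
Every sensing protocol with $T$ mini-slots has approximation ratio
$\Omega(2^{-T}\log n)$, even for links of length $1$. Hence, for
constant $\Delta$, $\Theta(\log\log n)$ mini-slots are necessary and
sufficient for a constant ratio.
\end{theorem}
\begin{IEEEproof}
Place $k\le n$ senders in an interval of length $\eta$, with each
receiver one unit to the right of its sender. For small enough $\eta$,
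simultaneous RTS packets all fail, because $\beta>1$. Also, except
with probability $1/n$, all ranges in the $k$ decision trees exceed
$\eta$. A listener then learns exactly whether anyone sends. For
$w\in\{0,1\}^T$, let $q_w$ be the probability that a sender supplied
with the channel states $w$ sends an RTS. Then
\[
\E|S|\le\frac1n+\sum_wkq_w(1-q_w)^{k-1}.
\]
For each $q$, the sum of $kq(1-q)^{k-1}\le kqe^{-kq/2}$ over
$k=2,4,8,\dots$ is at most an absolute constant. So some power of two
$k\le n$ has $\E|S|=O(2^T/\log n)$, while $\OPT=1$. The upper bound is
Theorem \ref{thm:main}.
\end{IEEEproof}

The case $k=2$ also explains why Theorem \ref{thm:main} is stated in
expectation. If every sensing outcome is idle, a tape determines one
of $2^{T+1}$ sending patterns, including the RTS. Two tapes give the
same pattern with probability at least $2^{-T-1}$, and then $S$ is
empty. A failure probability of $1/n$ thus requires $T\ge\log n-1$.

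\subsection{Links of large length diversity}
\begin{theorem}[Large diversity]\label{thm:diverse}
For every $n$ there is a $\Delta_0=\Delta_0(n,\alpha,\beta)$ such
that, for $\Delta\ge\Delta_0$, every sensing protocol with $T$
mini-slots has approximation ratio
\[
\Omega\Big(\frac{\log n}{(T+1)^4\log\log n}\Big).
\]
In particular, a constant ratio then requires
$T=\Omega((\log n/\log\log n)^{1/4})$.
\end{theorem}

The instance hides each short link in nested crowds of longer links.
The sizes of the crowds vary from place to place, so that in most
places at most one crowd per mini-slot can distinguish itself from the
shorter links.

\begin{IEEEproof}
In this proof let $h=T+1$, and regard the RTS as sending in round $h$.
Put
\[
b=\Big\lfloor\frac{\log n}{6h^2\log\log n}\Big\rfloor,\qquad
B=(8b)^{2h+2}.
\]
We may assume $b\ge2$, since every ratio is at least $1$. We show that
the ratio is at least $b/(4h^2)$.

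\emph{Step 1: an experiment on a tree.} Take the complete $b$-ary tree
of height $h$. For a leaf $v_0$ with ancestors $v_1,\dots,v_h$, let
$j_k\in\{1,\dots,b\}$ be the index of $v_{k-1}$ among the children of
$v_k$. At this leaf we put a \emph{group} of
$B^{(k-1)b+j_k}$ links of \emph{level} $k$ for each $1\le k\le h$, and
a group of one link of level $0$. Every group is larger than all
groups of lower level. There are at most $2b^hB^{hb}$ links, and
\[
\log(2b^hB^{hb})\le5h^2b\log(8b)\le\log n ,
\]
because $8b\le\log n$.

A \emph{plan} is a decision tree of depth $T$ whose listening actions
are of three kinds. A \emph{deaf} action always returns idle. A
\emph{local} action of a level-$k$ link tells whether any link located
under its ancestor $v_k$ sends. A \emph{global} action tells whether
any link sends at all. There are finitely many plans. In the
experiment, all links draw their plans independently from one
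distribution $\nu$.

For a node $v$ and a round, record two bits: whether a link located
under $v$ sends, and whether any link sends. Let $w_v(t)$ be the word
formed by these bits in the first $t$ rounds. Whether a level-$k$ link
sends in round $t+1$ is determined by its plan and by $w_{v_k}(t)$,
which we call the word of its group. For any word $w$ of $2t$ bits,
$0\le t\le T$, let $q_w$ be the probability that a plan drawn from
$\nu$ sends in round $t+1$ when supplied with $w$.

Call the draw \emph{typical} if the following holds for every group,
of size $u$ say, and every word $w$. If $uq_w\ge B^{1/2}$, some plan
in the group sends on $w$; if $uq_w\le B^{-1/2}$, none does. Each of
these requirements fails with probability at most $B^{-1/2}$. There
are fewer than $4^h$ words and $(h+1)b^h$ groups. Hence the draw is
typical except with probability at most $(8b)^hB^{-1/2}=1/(8b)$.

\emph{Step 2: most short links stay hidden.} Fix a typical draw. Call
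the $j$th child of a node $v$ of height $k$ \emph{exposed} if, for
some $0\le t\le T$,
\[
B^{-1/2}<B^{(k-1)b+j}q_{w_v(t)}<B^{1/2}.
\]
For each $t$ this holds for at most one $j$. Every node therefore has
at most $h$ exposed children. So at most $h^2b^{h-1}$ leaves have an
exposed node on their path $v_0,\dots,v_h$.

Consider any other leaf. We claim that, for $0\le t\le T$ and $k=h-t$:
\begin{itemize}
\item[(i)] all nodes in the subtree of $v_k$ have the same word after
$t$ rounds;
\item[(ii)] in round $t+1$, either every leaf in the subtree of
$v_{k-1}$ has a sending link of level at least $k$, or no link located
in this subtree sends.
\end{itemize}
Statement (i) is trivial for $t=0$, and (i) and (ii) for $t$ imply (i)
for $t+1$. It remains to deduce (ii) from (i). For each $k'\ge k$, the
groups of level $k'$ in the subtree of $v_{k-1}$ have a common size
$u$ and a common word $w=w_{v_{k'}}(t)$. Since $v_{k'-1}$ is not
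exposed, $uq_w\ge B^{1/2}$ or $uq_w\le B^{-1/2}$. If the first case
occurs for some $k'$, each of these groups contains a sending link.
Otherwise all groups of level at least $k$ in the subtree are silent.
Its groups of lower level are smaller than those of level $k$ and, by
(i), have the same word. They are therefore silent too. This proves
the claim.

For $t=T$ we have $k=1$. By (ii), if the level-$0$ link at our leaf
sends an RTS, then so does another link at that leaf. Thus, in a
typical draw, at most $h^2b^{h-1}$ links of level $0$ send the only
RTS of their leaf.

\emph{Step 3: choosing the lengths.} We now find lengths for which the
given protocol behaves as in the experiment. Let $\delta=1/(4nb)$.
Choose $Z\ge4\beta n$ with $(1+1/Z)^\alpha<\beta$, and consider the
lengths $z_a=Z^{3a}\le\Delta$ for $a=1,2,\dots$. For an interval $J$,
let $\mu_a(J)$ be the expected number of nodes with range in $J$ in
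the decision tree of a sender of length $z_a$. The measure $\mu_a$ has
mass less than $2^T$. Write $J(a,a')=[z_a/Z,\,Zz_{a'}]$.

Color a triple $a<a'<a''$ red if $\mu_{a''}(J(a,a'))>\delta$, blue if
it is not red and $\mu_a(J(a',a''))>\delta$, and white otherwise. If
all triples of a set of $2u+1$ indices are red, pair its first $2u$
indices consecutively. This gives $u$ disjoint intervals, each of mass
more than $\delta$ under the measure of the last index. So
$u<2^T/\delta$. The same holds for blue, using the first index.

Ramsey's theorem \cite{ramsey} states that, for every $H$, each
three-coloring of the triples of a sufficiently large finite set has a
monochromatic subset of size $H$. So for any $H$ and large enough
$\Delta$ there are indices $a_1<\dots<a_H$ all of whose triples are
white. For $3\le i\le H-2$, consider the triples $(a_1,a_{i-1},a_i)$
and $(a_i,a_{i+1},a_H)$. They show that, except with probability
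$2\delta$, every range $R$ in the decision tree for length $z_{a_i}$
satisfies one of
\[
R<\frac{z_{a_1}}Z,\qquad
Zz_{a_{i-1}}<R<\frac{z_{a_{i+1}}}Z,\qquad R>Zz_{a_H}.
\]
Replace these ranges by deaf, local and global actions respectively,
and assign a fixed plan in the exceptional case. This defines a
distribution on plans for each $i$.

The distributions on plans can be covered by finitely many sets of
diameter at most $\delta$ in total variation. For large $H$ there are
thus even indices $i_0<\dots<i_h$ in $[3,H-2]$ whose distributions are
within $\delta$ of a single $\nu$. The value of $\Delta$ needed here
does not depend on the protocol. As $b\ge2$ leaves only finitely many
values of $T$, one threshold $\Delta_0(n,\alpha,\beta)$ serves them
all.

\emph{Step 4: placing the links.} Put $g_k=z_{a_{i_k-1}}$ and
$\lambda^{(k)}=z_{a_{i_k}}$. Consecutive terms of
\[
g_0<\lambda^{(0)}<g_1<\lambda^{(1)}<\dots<g_h<\lambda^{(h)}
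\]
differ by a factor of at least $Z^3$. Place the sender of the $u$th
link of leaf $(j_1,\dots,j_h)$ at $ug_0+\sum_{k=1}^hj_kg_k$. If the
link has level $k$, place its receiver $\lambda^{(k)}$ to the right.
If the leaves of two senders have their lowest common ancestor at
height $k\ge0$, the distance between the senders lies between $g_k/2$
and $2ng_k$.

At most $n$ senders at distance at least $g/2$ cannot make a range
below $g/Z$ busy. A single sender within $2ng$ makes every range above
$Zg$ busy. Hence the three kinds of ranges act exactly as deaf, local
and global actions. The execution can therefore be coupled with the
experiment, except with probability $3\delta n$. With probability at
least $1-1/b$, the coupling holds and the draw is typical.

The $b^h$ links of level $0$ form a feasible set, since each of their
receivers is at least $g_1/2-\lambda^{(0)}\ge\beta n\lambda^{(0)}$
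from the senders of the others. So $\OPT\ge b^h$. On the other hand,
the RTS of a level-$k$ link fails if another link located under its
ancestor $v_k$ sends an RTS. Indeed, the other sender is within
$\lambda^{(k)}+2ng_k\le(1+1/Z)\lambda^{(k)}$ of the receiver, and
$(1+1/Z)^\alpha<\beta$. Thus $S$ always contains at most
$\sum_{k\ge1}b^{h-k}\le2b^{h-1}$ links of positive level. By Step 2,
its expected number of level-$0$ links is at most
$h^2b^{h-1}+b^h/b$. Altogether
$\E|S|\le(h^2+3)b^{h-1}\le4h^2b^{h-1}$, and the ratio is at least
$b/(4h^2)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We have studied the length of the carrier sensing phase for unit-rate,
uniform-power links in the plane, with $\alpha>2$ and $\beta>1$. When
senders know their lengths and the bounds $n$ and $\Delta$,
$O(\log\log n\cdot\log\log\Delta)$ one-bit mini-slots give a constant
approximation ratio in expectation. Among sensing protocols with
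anonymous senders and private coins, the optimal length is
$\Theta(\log\log n)$ for bounded diversity. For unrestricted diversity
it lies between $\Omega((\log n/\log\log n)^{1/4})$ and $O(\log n)$.

The results are asymptotic, and we have not optimized the constants.
The diversity used in Theorem \ref{thm:diverse} comes from Ramsey's
theorem and is very large, so that theorem does not show that the
factor $\log\log\Delta$ is tight. For $\Delta$ polynomial in $n$, the
gap between $\log\log n$ and $(\log\log n)^2$ remains open.

\end{document}
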